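# The Exact Limit of the Probabilistic Inference Capacity of GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are widely used to predict posterior marginals. Xu & Zou (2024) showed that message passing can match the Bethe approximation of a pairwise Markov random field. This leaves open how close a GNN can come to the *true* posterior. We answer this question for the Weisfeiler-Lehman hierarchy. Fix any positive symmetric edge potential of strength $\beta>0$ and a degree bound $\Delta\ge3$. As $k$ grows, the optimal worst-case error of order-$k$ GNNs converges to exactly half the spontaneous magnetization of the Ising model on the $\Delta$-regular tree. If $(\Delta-1)\tanh\beta<1$, the error is $e^{-\Theta(k)}$. If $(\Delta-1)\tanh\beta>1$, the limit is positive, and for every non-attractive potential beating it by a constant requires order linear in the number of nodes. All lower bounds are unconditional.

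## 1 Introduction

Message passing neural networks (MPNNs) resemble belief propagation, and they have often been trained to perform inference in graphical models (Yoon et al., 2018; Kuck et al., 2020). Xu & Zou (2024) turned this resemblance into a theory of expressive power. Their main result, Theorem 4, states that MPNNs can reproduce the marginals at a local extremum of the Bethe free energy of a pairwise Markov random field (MRF). They evaluate higher-order GNNs against the same benchmark. On graphs with cycles, however, Bethe marginals can be far from the posterior, so these results do not bound the actual error. Their impossibility result, Theorem 2, concerns exact inference, and its potentials and state space depend on the input graphs.

In this paper we replace the Bethe benchmark with the true posterior and prove matching upper and lower bounds for each fixed potential. Below a sharp threshold, order $\Theta(\log(1/\varepsilon))$ is necessary and sufficient for error $\varepsilon$, whereas the worst-case error of belief propagation is a positive constant. Above the threshold the whole hierarchy has a positive error floor, which we compute exactly. MPNNs already approach this floor on graphs of large girth.

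The threshold itself is familiar from approximate counting, where hardness beyond it rests on complexity assumptions (Sly & Sun, 2014). Unconditional Weisfeiler-Lehman (WL) lower bounds are known for optimization problems (Atserias & Dawar, 2019). Our proofs use ideas from both lines of work. To our knowledge, the optimal rate in $k$, the exact limiting error, and the linear lower bound down to the threshold are new. Appendix A gives detailed credits.

## 2 Background

Graphs are finite and simple, and carry node and edge features. Throughout, $\Delta\ge3$ bounds the degree and $d=\Delta-1$. We write $\mathrm{TV}$ for total variation distance and $\operatorname{osc}$ for maximum minus minimum.

**GNNs and Weisfeiler-Lehman tests.** For $k\ge2$, the $k$-WL test colors each $k$-tuple of nodes by its isomorphism type. Each round then adds, for each coordinate, the multiset of colors obtained by varying that coordinate. A *$k$-GNN* is a network of any finite depth that follows this scheme and reads its output for node $v$ from $(v,\dots,v)$.

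As in Xu & Zou (2024), the update functions are arbitrary. Thus $k$-GNNs compute exactly the functions of $k$-WL colors after finitely many rounds, and MPNNs compute the functions of 1-WL colors. We write $(G,v)\equiv_k(H,w)$ if the $k$-WL colors of $v$ and $w$ agree in every round. Appendix B lists the properties we need.

## 3 Measuring Inference Against the True Posterior

### 3.1 The Model

Let $\mathcal Z$ be a finite state space. An *instance* is a graph $G$ of maximum degree at most $\Delta$, with a nonzero evidence vector $x_v\in\mathbb R_{\ge0}^{\mathcal Z}$ on each node and a positive matrix $\Psi_{uv}=\Psi_{vu}^{\top}$ on each edge. These are the features that the network sees. The posterior is

$$p_G(z)=\frac1{Z_G}\prod_v x_v(z_v)\prod_{uv\in\mathcal E_G}\Psi_{uv}(z_u,z_v).\tag{1}$$

The *strength* of a positive matrix is

$$\beta(\Psi)=\frac14\max_{a,b,c,c'}\log\frac{\Psi(a,c)\Psi(b,c')}{\Psi(a,c')\Psi(b,c)}.$$

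It vanishes exactly when $\Psi$ has rank one, in which case the edge creates no dependence. A symmetric $\Psi$ is *attractive* if $\mathcal Z$ can be ordered so that the fraction above is at least 1 whenever $a<b$ and $c<c'$. The ferromagnetic Ising potential is attractive. The antiferromagnetic Ising potential is not, and neither is any nontrivial Potts potential with three or more states.

### 3.2 The Metric

Fix a symmetric positive $\Psi$ with $\beta=\beta(\Psi)>0$.

**Definition 1.** The *inference error* of $k$-GNNs is

$$\mathrm{err}_k(n)=\max_{S\subseteq\mathcal Z}\ \inf_{k\text{-GNN }F}\ \sup_{G,v}\ \bigl|F(G,v)-p_G(z_v\in S)\bigr|,$$

where $G$ ranges over instances with at most $n$ nodes and potential $\Psi$ on every edge. Let $\mathrm{err}_k=\sup_n\mathrm{err}_k(n)$. Define $\mathrm{err}_{\rm MPNN}$ in the same way. A superscript $[g]$ restricts $G$ to have girth at least $g$.

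**The tree constants.** Put

$$\theta=\tanh\beta,\qquad \kappa=d\theta,\qquad f(h)=\operatorname{artanh}(\theta\tanh h),$$

$$u_0=\beta,\qquad u_{r+1}=f(du_r),\qquad m_r=\tanh(\Delta u_r).$$

On $[0,\infty)$ the function $f$ is increasing, strictly concave and less than $\beta$, with $f'(0)=\theta$. Hence $u_r$ decreases to the largest solution $u_*$ of $u=f(du)$, and $m_r$ decreases to

$$m_*=\tanh(\Delta u_*).$$

This is the spontaneous magnetization of the Ising model on the $\Delta$-regular tree. It is positive exactly when $\kappa>1$.

## 4 Analysing the Inference Error of GNNs

### 4.1 On $k$-GNNs and Pairwise MRFs

Our main result describes the error of the whole hierarchy.

**Theorem 2.** *Let $\Delta\ge3$, and let $\Psi$ be any symmetric positive potential of strength $\beta>0$.*

*(a) For every $k\ge2$ we have $\mathrm{err}_k\ge m_*/2$, and*

$$\lim_{k\to\infty}\mathrm{err}_k=\frac{m_*}{2}.$$

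*In particular, the error tends to zero if and only if $\kappa\le1$.*

*(b) If $\kappa<1$, there are $C=C(\Psi)$ and $c=c(\kappa)>0$ such that for every $k\ge2$,*

$$e^{-Ck}\le\mathrm{err}_k(Ck)\le\mathrm{err}_k\le2e^{-ck}.$$

*The first inequality holds for every $\kappa$.*

*(c) If $\kappa>1$ and $\varepsilon>0$, there is $C=C(\Psi,\Delta,\varepsilon)$ such that $\mathrm{err}_k(n)\ge m_*/2-\varepsilon$ whenever $k\ge2$ and $n\ge e^{Ck}$. If $\Psi$ is not attractive, this holds whenever $n\ge Ck$.*

*Remark.* Each upper bound is attained by one network for all graph sizes. The upper bounds also hold when edges carry different potentials of strength at most $\beta$. They therefore cover the positive pairwise MRFs of Xu & Zou (2024), once initial layers have computed the potentials from the 1-WL colors. Given $\kappa$, the rate $c$ depends on neither $\Delta$ nor $|\mathcal Z|$.

**Corollary 3.** *If $\kappa<1$, the least order achieving error $\varepsilon$ on all instances is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. If $\kappa>1$ and $\Psi$ is not attractive, the least order achieving a fixed error $\varepsilon$ on instances with at most $n$ nodes is $O(1)$ for $\varepsilon>m_*/2$ and $\Theta(n)$ for $\varepsilon<m_*/2$.*

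*Remark.* For example, take $\Delta=3$. The potential $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ has $\kappa=2/3$, so the error decays exponentially. The potential $\left(\begin{smallmatrix}1&4\\4&1\end{smallmatrix}\right)$ has $m_*/2=1/\sqrt5\approx0.447$. Every GNN of order $o(n)$ then has worst-case error at least $1/\sqrt5-o(1)$, while the constant prediction $1/2$ has error $0.5$.

### 4.2 On MPNNs and Graphs Without Short Cycles

The next result bounds the true error of MPNNs. As the girth grows, their worst-case error becomes optimal among GNNs of every fixed order.

**Theorem 4.** *For all $k\ge2$, $r\ge0$ and $g\ge2r+4$,*

$$\frac{m_*}{2}\le\mathrm{err}^{[g]}_k\le\mathrm{err}^{[g]}_{\rm MPNN}\le\frac{m_r}{2}.$$

*The last bound is attained with $r+1$ layers.*

### 4.3 On Link Prediction

The exponential rate extends to joint posteriors of arbitrary node pairs.

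**Proposition 5.** *Let $\kappa<1$, $k\ge2$ and $S\subseteq\mathcal Z^2$. Some $(k+1)$-GNN, read at $(u,v,\dots,v)$, predicts $p_G((z_u,z_v)\in S)$ within $4e^{-ck}$ for all $G,u,v$.*

## 5 Extending MPNNs with Phantom Clusters

The rate in Theorem 2(b) does not require storing $n^k$ tuples. Xu & Zou (2024) add a phantom node for each maximal clique. We instead add one for each connected set $U$ of at most $k$ nodes, and join it to every $v\in U$. The new edge is labeled with the rooted sub-instance $(G[U],v)$, taken after the normalization of Appendix C.3.

**Proposition 6.** *This construction adds at most $n(e\Delta)^k$ nodes. If $\kappa<1$, one sum-aggregation layer on the augmented graph predicts $p_G(z_v\in S)$ within $2e^{-ck}/(1-e^{-c})$.*

*Remark.* This is the interpolation algorithm of Barvinok (2016) and Patel & Regts (2017), written as graph preprocessing.

## 6 Conclusion

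We determined the limiting inference error of the WL hierarchy for every positive symmetric pairwise potential, and its rate of decay below the threshold. Two quantitative questions remain open here: the rate at $\kappa=1$, and whether the logarithmic lower bound on the order can be improved for attractive potentials. Our bounds are worst case over graphs and evidence. The lower bounds do not apply to networks given node identifiers or random features.

## References

- A. Atserias and A. Dawar. Definable inapproximability: new challenges for Duplicator. *J. Logic Comput.*, 2019.
- A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten-Stigum dichotomy. arXiv:2607.16676, 2026.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- E. Ben-Sasson and A. Wigderson. Short proofs are narrow: resolution made simple. *J. ACM*, 2001.
- C. Borgs, J. Chayes, J. Kahn and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Struct. Algorithms*, 2013.
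- A. Bulatov, V. Dalmau and M. Thurley. Descriptive complexity of approximate counting CSPs. *CSL*, 2013.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.
- A. Galanis, D. Štefankovič and E. Vigoda. The complexity of approximating averages on bounded-degree graphs. *FOCS*, 2020.
- D. Gamarnik and D. Katz. Correlation decay and deterministic FPTAS for counting colorings of a graph. *J. Discrete Algorithms*, 2012.
- L. Hella. Logical hierarchies in PTIME. *Inf. Comput.*, 1996.
- V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *J. ACM*, 2013.
- J. Kuck et al. Belief propagation neural networks. *NeurIPS*, 2020.
- Z. Li and K. Yang. Spatial mixing and deterministic approximate counting of multi-spin systems beyond bounded degree graphs. arXiv:2609.12352, 2026.
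- A. Montanari, E. Mossel and A. Sly. The weak limit of Ising models on locally tree-like graphs. *Probab. Theory Relat. Fields*, 2012.
- J. Mooij and H. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inf. Theory*, 2007.
- V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.
- H. Peters and G. Regts. On a conjecture of Sokal concerning roots of the independence polynomial. *Michigan Math. J.*, 2019.
- G. Regts. Absence of zeros implies strong spatial mixing. *Probab. Theory Relat. Fields*, 2023.
- S. Shao and Y. Sun. Contraction: a unified perspective of correlation decay and zero-freeness of 2-spin systems. arXiv:1909.04244, 2019.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
- A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.
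- D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
- T. Xu and L. Zou. Rethinking and extending the probabilistic inference capacity of GNNs. *ICLR*, 2024.
- K. Yoon et al. Inference in probabilistic graphical models by graph neural networks. arXiv:1803.07710, 2018.

# Appendix

## A Extended Related Works

**GNNs for inference.** Xu & Zou (2024) is the closest work. Baranwal (2026) studies a different threshold, which governs the value of depth in message passing on sparse graphs.

**Correlation decay and zeros.** The strength $\beta$ appears in the convergence condition of Mooij & Kappen (2007) for belief propagation. Recursion (2) is the telescoping argument of Weitz (2006) and Gamarnik & Katz (2012). Li & Yang (2026) use Birkhoff contraction to prove spatial mixing for multi-spin systems, and Lemma 7 is an argument of that kind with sharp constants. Deriving zero-freeness from contraction follows Peters & Regts (2019) and Shao & Sun (2019). Comparing marginals through their Taylor coefficients follows Regts (2023).

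**Hardness of counting.** Gadgets with two phases and nearly independent terminals are due to Sly (2010) and Sly & Sun (2014). Galanis et al. (2020) prove conditional hardness for magnetizations. The graph on pairs of states in Lemma 11 is a device from valued constraint satisfaction (Kolmogorov & Živný, 2013).

**Logical lower bounds.** Parity cells are the gadgets of Cai et al. (1992). Lemma 13 combines the expansion argument of Ben-Sasson & Wigderson (2001) with the strategy of Atserias & Dawar (2019), who also use random parity systems to create gaps. Bulatov et al. (2013) study approximate counting through a different notion of logical definability.

## B Weisfeiler-Lehman Tests

**The pebble game.** The bijective $k$-pebble game on $G,H$ uses $k$ pairs of pebbles. In each round Spoiler lifts a pair, Duplicator announces a bijection $\pi$ between the node sets, and Spoiler places the pair on some $(u,\pi(u))$. Duplicator wins if the pebbles always define a partial isomorphism that preserves features. We have $(G,v)\equiv_k(H,w)$ if and only if she wins from the position with one pair on $(v,w)$ (Cai et al., 1992; Hella, 1996). Also, $k$-WL colors determine 1-WL colors.

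**Profiles.** The *$k$-profile* of $(G,v)$ is the multiset of isomorphism types of $(G[U],v)$ over all $U\ni v$ with $|U|\le k$. By varying one further coordinate in each round, $k$-WL determines the multiset of types of all tuples $(v,w_2,\dots,w_k)$ in $k-1$ rounds. Hence a $k$-GNN can compute the $k$-profile.

**From pairs to errors.** Suppose a GNN computes a statistic, and inputs with the same statistic have marginals within $\eta$ in TV. Outputting the midpoint of the possible values of $p_G(z_v\in S)$ gives error at most $\eta/2$. Conversely, an $\equiv_k$-equivalent pair whose marginals are $\eta$ apart in TV forces error at least $\eta/2$.

## C Proof w.r.t. the Upper Bounds

In this appendix each edge may carry any potential of strength at most $\beta$.

### C.1 The Cavity Recursion: A Tool for the Proof

Let $W_{G,v}(a)$ be the total weight in (1) of configurations with $z_v=a$, omitting the factor $x_v(a)$. Then $p_G(z_v=a)\propto x_v(a)W_{G,v}(a)$.

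Let $w_1,\dots,w_m$ be the neighbors of $v$, and fix states $a,b$. Form $G_i$ from $G-v$ by multiplying $x_{w_j}$ by $\Psi_{vw_j}(a,\cdot)$ for $j<i$ and by $\Psi_{vw_j}(b,\cdot)$ for $j>i$. With $\circ$ denoting the entrywise product,

$$\frac{W_{G,v}(a)}{W_{G,v}(b)}=\prod_{i=1}^m\frac{M_i(a)}{M_i(b)},\qquad M_i=\Psi_{vw_i}\bigl(x_{w_i}\circ W_{G_i,w_i}\bigr).\tag{2}$$

Indeed, $M_i(a)$ is the partition function of $G-v$ when $w_1,\dots,w_i$ see $v$ in state $a$ and the other neighbors see it in state $b$. So $M_i(b)=M_{i-1}(a)$ for $i\ge2$, while $M_1(b)=W_{G,v}(b)$ and $M_m(a)=W_{G,v}(a)$. Note that $w_i$ has degree at most $d$ in $G_i$.

For nonnegative vectors with a common support, let $\delta(W,W')=\frac14\operatorname{osc}\log(W/W')$ on that support. Probability vectors satisfy

$$\mathrm{TV}(p,p')\le\tanh\delta(p,p').\tag{3}$$

This holds because the log-odds of any event differ by at most $4\delta$, and the logistic function rises by at most $\tanh\delta$ on an interval of that length.

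We also use the sharp form of Birkhoff's contraction theorem (Cohen & Fausti, 2023, Theorem 2.6). If $\Psi$ is positive with strength at most $\beta$ and $W,W'$ are positive, then

$$\delta\bigl(\Psi(x\circ W),\Psi(x\circ W')\bigr)\le f\bigl(\delta(W,W')\bigr).\tag{4}$$

The cited theorem gives this for positive $x$, and continuity extends it to nonzero $x\ge0$.

### C.2 The Bound by the Tree Magnetization

**Lemma 7.** *If the induced balls of radius $r+1$ around $v\in G$ and $v'\in H$ are isomorphic as rooted graphs with features, then the marginals at $v$ and $v'$ are within $m_r$ in TV.*

*Proof.* We show by induction on $r$ that $\delta(W_{G,v},W_{H,v'})\le\deg(v)\,u_r$. Fix $a,b$, and apply (2) in both graphs with corresponding neighbor orders. It suffices to show that $\delta(M_i,M_i')\le u_r$.

For $r=0$ this follows from (4) and $f<\beta$. For $r>0$, the balls of radius $r$ around $w_i\in G_i$ and $w_i'\in H_i$ are isomorphic. The induction hypothesis and (4) then give $\delta(M_i,M_i')\le f(du_{r-1})=u_r$.

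Since $x_v=x_{v'}$, inequality (3) finishes the proof. ∎

### C.3 The Exponential Bound

Fix a reference state $o$. To *normalize* an instance, replace $x_u(a)$ by $x_u(a)\prod_{w\sim u}\Psi_{uw}(a,o)$, and replace $\Psi_{uw}$ by the entrywise exponential of

$$L_{uw}(a,c)=\log\frac{\Psi_{uw}(a,c)\Psi_{uw}(o,o)}{\Psi_{uw}(a,o)\Psi_{uw}(o,c)}.$$

This preserves $p_G$ and takes one GNN layer. We have $|L_{uw}|\le4\beta$. For complex $t$, let $Z_G(t)$ and $P_{G,v}(t)$ be the expressions for $Z_G$ and $p_G(z_v\in S)$ with edge potentials $e^{tL_{uw}}$.

**Lemma 8.** *If $\kappa<1$, there is $\tau=\tau(\kappa)>0$ such that $Z_G(t)\ne0$ and $|P_{G,v}(t)|\le2$ for every normalized instance and every $t$ in*

$$\Omega=\{t:\ -\tau<\operatorname{Re}t<1+\tau,\ |\operatorname{Im}t|<\tau\}.$$

*Proof.* From $\beta<\operatorname{artanh}(1/d)$ we get $\Delta\beta<2$. Let $0<y\le1/16$ be chosen below, put $\tau=y^2$, and fix $t\in\Omega$ with real part $s$. All implied constants in this proof are absolute.

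We allow the more general evidence $x_ue^{t\ell_u}$, where $\ell_u$ is real and $|\ell_u|\le4\beta(\Delta-\deg u)$. This class is closed under passing from $G$ to $G_i$. We prove by induction on the number of nodes that $Z_G(t)\ne0$, that every $W_{G,v}(a)$ is nonzero, and that

$$\left|\operatorname{Arg}\frac{W_{G,v}(a)}{W_{G,v}(b)}\right|\le\frac{y\deg v}{d}.\tag{5}$$

The empty graph has $Z=1$. If $v$ is isolated, then $W_{G,v}(a)=Z_{G-v}(t)\ne0$ for all $a$, and (5) holds.

Otherwise consider the factor of (2) for $w=w_i$. Put $\xi=L_{vw}(a,\cdot)-L_{vw}(b,\cdot)$. Then $\operatorname{osc}\xi\le4\beta$ and $\xi(o)=0$, so $|\xi|\le4\beta$. The factor equals $N(1)/N(0)$, where

$$N(\lambda)=\sum_c e^{t[L_{vw}(b,c)+\lambda\xi(c)+\ell_w(c)]}\,x_w(c)\,W_{G_i,w}(c),\qquad0\le\lambda\le1.$$

By induction, after a common rotation the numbers $W_{G_i,w}(c)$ have arguments $\varphi_c\in[-y/2,y/2]$. The bracket has modulus at most $4\beta\Delta<8$. So each nonzero summand has an argument $\alpha_c$ with $|\alpha_c-\varphi_c|\le8y^2$, and hence $|\alpha_c|\le y$. Therefore $N(\lambda)\neq0$. Taking $i=m$ gives $W_{G,v}(a)\ne0$.

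Let $\mathbb E_\lambda$ average over $c$ with weights proportional to the moduli of the summands. Since $e^{i\alpha}=1+i\varphi+O(y^2)$,

$$\frac{N'(\lambda)}{N(\lambda)}=t\,\frac{\mathbb E_\lambda[\xi e^{i\alpha}]}{\mathbb E_\lambda[e^{i\alpha}]}=t\Bigl(\mathbb E_\lambda\xi+i\operatorname{Cov}_\lambda(\xi,\varphi)+O(\beta y^2)\Bigr).$$

The imaginary part is $s\operatorname{Cov}_\lambda(\xi,\varphi)+O(\beta y^2)$, and $s\operatorname{Cov}_\lambda(\xi,\varphi)$ is the derivative of $\mathbb E_\lambda\varphi$ in $\lambda$. By (3), the weights at $\lambda=0$ and $\lambda=1$ are within $\tanh(|s|\beta)\le(1+\tau)\theta$ in TV. Integrating over $\lambda$ gives

$$\left|\operatorname{Arg}\frac{N(1)}{N(0)}\right|\le(1+\tau)\theta y+O(\beta y^2)\le\frac{\kappa y+C_0y^2}{d}$$

for an absolute constant $C_0$. Choosing $y\le(1-\kappa)/C_0$ and summing over the neighbors proves (5).

Finally, $Z_G(t)=\sum_ax_v(a)e^{t\ell_v(a)}W_{G,v}(a)$. After a common rotation, its nonzero terms have arguments of modulus at most $3y/4+8y^2<1$. Hence $Z_G(t)\ne0$, and every partial sum has modulus at most $|Z_G(t)|/\cos1<2|Z_G(t)|$. ∎

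Let $\psi$ be the conformal map from the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it maps $(-1,1)$ increasingly onto $\Omega\cap\mathbb R$. Define $c=c(\kappa)>0$ by $\psi(e^{-c})=1$.

**Lemma 9.** *Let $\kappa<1$. If two normalized rooted instances have the same $k$-profile, their root marginals are within $4e^{-ck}$ in TV.*

*Proof.* At $t=0$ the variables are independent. The $j$-th derivative of $P_{G,v}$ at zero is a sum of joint cumulants under this product measure:

$$P^{(j)}_{G,v}(0)=\sum_{e_1,\dots,e_j\in\mathcal E_G}\operatorname{cum}\bigl(\mathbf 1_{z_v\in S},L_{e_1},\dots,L_{e_j}\bigr).$$

A cumulant vanishes when its arguments split into two independent groups. So only sequences that form a connected graph together with $v$ contribute. Grouping them by their node set gives

$$P^{(j)}_{G,v}(0)=\sum_{\substack{U\ni v\text{ connected}\\|U|\le j+1}}\Phi_j(G[U],v),\tag{6}$$

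where $\Phi_j$ depends only on the isomorphism type.

For $j<k$, this sum is determined by the $k$-profile. Thus $(P_{G,v}-P_{H,v'})\circ\psi$ vanishes to order at least $k$ at zero. By Lemma 8 it is holomorphic and bounded by 4 on the disc. The Schwarz lemma bounds its modulus at $e^{-c}$ by $4e^{-ck}$. This holds for every $S$. ∎

## D Proof w.r.t. the Lower Bounds

We first construct equivalent pairs with a small gap between their marginals, and then amplify the gap along a tree.

### D.1 Typed Graphs: A Tool for the Proof

A *type* is an ordered pair of distinct states. Write $\bar P$ for the reversal of a type $P$. For $P=(a,b)$ and $Q=(c,c')$, let

$$J(P,Q)=\frac14\log\frac{\Psi(a,c)\Psi(b,c')}{\Psi(a,c')\Psi(b,c)}.$$

Then $J(P,Q)=J(Q,P)=-J(P,\bar Q)$. Fix types $\mathsf A,\mathsf B$ with $J(\mathsf A,\mathsf B)=\beta$.

A *typed graph* has a type $P_v$ and a real field $h_v$ as the feature of each node. It defines an Ising model on spins $\sigma_v=\pm1$, with weight

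$$\exp\Bigl(\sum_{uv}J(P_u,P_v)\sigma_u\sigma_v+\sum_vh_v\sigma_v\Bigr).$$

The *magnetization* of $v$ is $\mathbb E\sigma_v$. A bipartite graph whose sides have types $\mathsf A$ and $\mathsf B$ has coupling $\beta$ on every edge.

**Lemma 10.** *Let $k\ge2$. Suppose two rooted typed graphs, with at most $n$ nodes and degree at most $\Delta$, are $\equiv_k$-equivalent and have root magnetizations differing by $\eta$. Then $\mathrm{err}_k(n)\ge\eta/4$, witnessed by instances on the same underlying graphs.*

*Proof.* Identify the two states of $P_v$ with the spins $+1$ and $-1$. On these states,

$$\log\Psi(z_u,z_v)=\text{const}+A(P_u,P_v)\sigma_u+A(P_v,P_u)\sigma_v+J(P_u,P_v)\sigma_u\sigma_v$$

for some function $A$. Let $x_u$ vanish outside $P_u$, and on $P_u$ set

$$x_u(\sigma)=\exp\Bigl(\sigma\Bigl[h_u-\sum_{v\sim u}A(P_u,P_v)\Bigr]\Bigr).$$

Then (1) is the Ising model above. The evidence is a function of the 1-WL color, so Duplicator's winning strategy preserves it. The root marginals are $\eta/2$ apart in TV. ∎

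Zero evidence is inessential. Replacing every zero by a common small number preserves equivalence and changes the marginals arbitrarily little.

**Lemma 11.** *If $\Psi$ is not attractive, there is a typed path with zero fields and both ends of type $\mathsf A$ whose weight, summed over the interior spins, is proportional to $1-\gamma_0\sigma\sigma'$ for some $0<\gamma_0<1$. Here $\sigma,\sigma'$ are the end spins. We call this path a negative link.*

*Proof.* Join types $P,Q$ when $J(P,Q)>0$, allowing loops, and let $K$ be the component of $\mathsf A$. If $\bar{\mathsf A}\in K$, take a walk from $\mathsf A$ to $\bar{\mathsf A}$ and reverse its last type. Exactly one coupling is then negative, and the claim holds with $\gamma_0=\prod\tanh|J|$.

Suppose $\bar{\mathsf A}\notin K$. We show that $\Psi$ is attractive. Reversal is an automorphism of the graph of types, so $K\cap\bar K=\emptyset$. Consequently $J(P,Q)\ge0$ for all $P,Q\in K$.

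Call $P=(a,b)$ *active* if $\xi_P=\log\Psi(a,\cdot)-\log\Psi(b,\cdot)$ is nonconstant. Any two nonconstant functions on a set both separate some pair of points. Applied to $\xi_P$ and $\xi_{\mathsf A}$, this gives a type $Q$ with $J(\mathsf A,Q)>0$ and $J(P,Q)\ne0$. So every active type lies in $K\cup\bar K$.

Put $\phi(a)=\sum_{(c,c')\in K}\log\bigl(\Psi(a,c)/\Psi(a,c')\bigr)$. For $P=(a,b)\in K$ we have

$$\phi(a)-\phi(b)=4\sum_{Q\in K}J(P,Q)>0.$$

Order the states by decreasing $\phi$. Every type $(a,b)$ with $a$ before $b$ is then inactive or in $K$. Hence $J\ge0$ on all such pairs of types, and $\Psi$ is attractive. ∎

### D.2 Parity Cells

Consider an equation $y_1+y_2+y_3=b$ over $\mathbb F_2$ in three distinct variables. Its *cell* has six *outer* nodes $o_{y,0},o_{y,1}$ and one *middle* node for each of the four solutions $\zeta$. The middle node $\zeta$ is adjacent to the three nodes $o_{y,\zeta(y)}$. Each $o_{y,i}$ is also adjacent to an external *contact* node, whose spin we write $\sigma_{y,i}$.

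Middle nodes have field $4\beta$ and outer nodes have field 0. All these edges have a common coupling $J\in(0,\beta]$. Summing over the ten spins of the cell gives a positive function $T_b$ of the contact spins. Put $\omega_y=(\sigma_{y,0}-\sigma_{y,1})/2$.

**Lemma 12.** *We have $T_b=T^{\rm sym}+(-1)^b\chi\,\omega_{y_1}\omega_{y_2}\omega_{y_3}$, where $T^{\rm sym}$ is invariant under swapping any contact pair and $\chi<0$ is a constant.*

*Proof.* First sum over the middle spins only, which gives a function of the outer spins. Swapping one outer pair exchanges the functions for $b=0$ and $b=1$. So their half-sum is symmetric in each pair, and their half-difference is antisymmetric in each pair. An antisymmetric function of two spins is a multiple of their difference. This gives the stated form in the outer spins, with some constant $\chi_0$.

Set every outer pair to $(+1,-1)$ and let $q(s)=2\cosh(4\beta+Js)$. Then

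$$2\chi_0=q(3)q(-1)^3-q(-3)q(1)^3.$$

The third derivative of $\log q$ is negative on $[-3,3]$. Hence so is the third difference $\log q(3)-3\log q(1)+3\log q(-1)-\log q(-3)$, and $\chi_0<0$.

Applying the same $2\times2$ matrix to both spins of a pair preserves symmetric functions and multiplies $\omega$ by its determinant. The matrix $(e^{J\sigma\sigma'})$ has determinant $2\sinh2J$. So $\chi=\chi_0(2\sinh2J)^3<0$. ∎

A *parity pair* $G_0,G_1$ over a system of such equations consists of two typed graphs built as follows.

- Each variable $y$ has a *block*, which is a typed graph with a feature-preserving involutive automorphism called its *swap*. The blocks are the same in $G_0$ and $G_1$, and no edge joins different blocks.
- Each equation has some number of *groups* of four middle nodes, all of one type. For each variable $y$ of the equation, a group is attached as in a cell to two nodes $o_{y,0},o_{y,1}$ of that block which the swap exchanges.
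- The graph $G_1$ uses the true right-hand sides, and $G_0$ uses zeros.

Call the system *$(s,\gamma)$-expanding* if the sum of any $j\le2s$ distinct equations involves at least $\gamma j$ variables.

**Lemma 13.** *Let the system be $(s,\gamma)$-expanding, with $s\ge1$ and $\gamma s\ge3k$. Then there is a bijection $\pi$, acting on each block as the identity or the swap, such that $(G_0,u)\equiv_k(G_1,\pi(u))$ for every node $u$.*

*Proof.* Call an assignment to at most $3k$ variables *good* if it satisfies every sum of at most $s$ equations that involves only assigned variables. The empty assignment is good by expansion. Restrictions of good assignments are good.

A good assignment $\alpha$ to fewer than $3k$ variables extends to any new variable $y$, as follows. If some sum of at most $s$ equations involves $y$ and otherwise only assigned variables, choose $\alpha(y)$ to satisfy it. If there is no such sum, choose $\alpha(y)$ freely. Any two such sums add up to a sum of at most $2s$ equations that involves only previously assigned variables. By expansion this sum has at most $s$ equations, so $\alpha$ satisfies it. The two sums therefore require the same value of $y$, and the extension is good.

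The *scope* of a block is its variable, and the scope of a group is the set of variables of its equation. A good $\alpha$ acts on every block and group whose scope it assigns. It swaps block $y$ when $\alpha(y)=1$, and it sends the middle node $\zeta$ of $G_0$ to the middle node $\zeta+\alpha$ of $G_1$. This is an isomorphism between the subgraphs induced on those blocks and groups.

Duplicator maintains a good $\alpha$ on the scopes of the pebbled nodes. When a pebble is lifted, she restricts $\alpha$ to the remaining scopes, which contain at most $3k-3$ variables. Separately for each block and group, she extends $\alpha$ to its scope and maps it accordingly. These maps form a bijection. When Spoiler places the pebble, she keeps the extension used there. This strategy wins, and its first bijection is the required $\pi$. ∎

The same strategy works if every edge is subdivided into a path of the same length, since each new node can follow its edge.

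### D.3 An Exponentially Small Gap

**Lemma 14.** *For every $g$ there is $C=C(\Psi,g)$ with the following property. For each $k\ge2$ there are typed graphs $(G_0,v)\equiv_k(G_1,v)$, with at most $Ck$ nodes, degree at most 3 and girth at least $g$, whose root magnetizations differ by at least $e^{-Ck}$. The root has degree 2 and type $\mathsf A$.*

*Proof.* Take a simple cubic edge-expander on $N=\Theta(k)$ vertices. Use one variable per edge and one equation per vertex, with exactly one right-hand side equal to 1. The sum of a set of equations involves exactly the edges leaving that vertex set. So the system is $(\lfloor N/4\rfloor,\gamma)$-expanding for an absolute $\gamma>0$, and we take $N$ large enough for Lemma 13.

Use one cell per equation. The two cells containing a variable share its two contacts. Add a root $v$ adjacent to both contacts of one variable. Contacts and root have field zero. The block of $y$ consists of its contacts and outer nodes, together with the root if it is attached there. The swap fixes the root.

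The graphs are bipartite, with middle and contact nodes on one side. Subdivide every edge into a path of odd length $\ell\ge g$ with zero fields, and give the two sides types $\mathsf A$ and $\mathsf B$ so that the root has type $\mathsf A$. Lemma 13 gives $(G_0,v)\equiv_k(G_1,v)$. Summing out the subdividing nodes leaves, up to a constant factor, the unsubdivided model with coupling $J=\operatorname{artanh}(\theta^\ell)$. We compute in that model.

Fix the root spin $\sigma$, expand the product of the cell functions by Lemma 12, and sum over the contacts. Each term selects a set of equations that contribute their antisymmetric part. If a variable lies in exactly one selected equation, swapping its contacts shows that the term vanishes. Since the expander is connected, only the empty set and the full set remain.

In the term for the full set, every contact pair has opposite spins, so the root edges contribute a factor 1. The total weight in $G_i$ with root spin $\sigma$ is therefore

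$$Y(\sigma)+(-1)^iX,\qquad X=\chi^N2^{3N/2},$$

where $Y$ does not depend on $i$.

Let $Z_i$ be the partition function and $M_i$ the root magnetization of $G_i$. Then $Z_0M_0=Z_1M_1$ and $Z_0-Z_1=4X$, so

$$|M_0-M_1|=\frac{4\,|X|\,|M_0|}{Z_1}.$$

By Griffiths' inequality, magnetizations are monotone in nonnegative couplings and fields. Keeping only one path from the root to a middle node gives $M_0\ge\tanh^3\!J\,\tanh4\beta$. Finally, $|X|\ge e^{-O(N)}$ and $Z_1\le e^{O(N)}$. ∎

### D.4 A Constant Gap on Linearly Many Nodes

Assume $\kappa>1$ and put $\mu=\tanh(du_*)\in(0,1)$. Let $Q_M$ be the following law on $M$ spins: draw a uniform *phase* $\rho\in\{\pm1\}$, and then draw the spins independently with mean $\mu\rho$.

**Lemma 15.** *For every $M$ there is a bipartite graph $\Gamma$ of degree at most $\Delta$, with $M$ terminals of degree $\Delta-1$ on one side, such that the following holds. In the zero-field Ising model on $\Gamma$ with coupling $\beta$, the law of the terminals lies pointwise between $Q_M/2$ and $2Q_M$.*

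*Proof.* Take $\Delta$-regular bipartite graphs with girth tending to infinity. Theorem 2.4(I) of Montanari et al. (2012) states that, for $\kappa>1$, their zero-field Ising measures converge locally in probability to $\frac12(\nu_++\nu_-)$. Here $\nu_\pm$ are the plus and minus measures on the $\Delta$-regular tree. In particular, for fixed $R$ we can choose a center in each graph so that the law of its radius-$R$ ball converges to that of the mixture.

On this ball, $\nu_\pm$ is the Ising model with field $\pm du_*$ on each leaf. Choose $R$ so that there are at least $M$ leaves. Take $M$ of them as terminals, and delete the edges to their parents.

The deletion reweights the measure by a fixed positive function of the spins in the ball. Under the reweighted $\nu_\pm$, the terminals are independent with mean $\pm\mu$. The two normalizing constants agree by spin reversal. So the terminal law converges to $Q_M$. Since $Q_M$ has full support, any sufficiently late graph in the sequence works. ∎

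**Lemma 16.** *Let $\kappa>1$ and let $\Psi$ be non-attractive. There are $C,\eta>0$ with the following property. For each $k\ge2$ there are $\equiv_k$-equivalent rooted typed graphs, with at most $Ck$ nodes and degree at most $\Delta$, whose root magnetizations differ by at least $\eta$. The roots have degree 2 and type $\mathsf B$.*

*Proof.* **Step 1: the system.** Draw $100N$ independent equations on $N$ variables, each with a uniform triple and a uniform right-hand side. For $j\le N/2$, the probability that some $j$ equations contain at most $7j/4$ variables is at most

$$\binom{100N}{j}\binom{N}{\lfloor7j/4\rfloor}\Bigl(\frac{7j}{4N}\Bigr)^{3j}\le\bigl(C_1(j/N)^{1/4}\bigr)^j$$

for an absolute constant $C_1$. For a small absolute $\delta_0>0$, the sum over $1\le j\le\delta_0N$ is below $1/4$. If $j$ equations contain more than $7j/4$ variables, then more than $j/2$ variables occur in them exactly once.

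By Hoeffding's inequality, the probability that some assignment violates fewer than $25N$ equations is at most $2^Ne^{-12.5N}$.

Let $D=10^6$. Given one occurrence of a variable, the expected number of its other occurrences is at most 300. By Markov's inequality, the expected number of equations containing a variable with more than $D$ occurrences is at most $300N\cdot300/D=0.09N$. So there are at most $N$ such equations with probability at least $0.9$. Delete them.

For all large $N$ we obtain a $(\lfloor\delta_0N/2\rfloor,1/2)$-expanding system in which every variable occurs at most $D$ times and every assignment violates at least $N$ equations. Take $N=\Theta(k)$ large enough for Lemma 13.

**Step 2: the graphs.** Let $n_1,n_2$ be constants chosen below, and take $\Gamma$ from Lemma 15 with $M=Dn_1+2n_2$. Its terminal side has type $\mathsf A$ and its other side has type $\mathsf B$. Each variable $y$ gets two copies $\Gamma_{y,0}$ and $\Gamma_{y,1}$.

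Each equation gets $n_1$ cells, each with its own six contacts. Join the contact $(y,i)$ of a cell to a terminal of $\Gamma_{y,i}$, using the same terminal index for $i=0$ and $i=1$. Contacts, outer nodes and middle nodes have types $\mathsf B$, $\mathsf A$ and $\mathsf B$ respectively, so these edges have coupling $\beta$.

For each $y$, choose $n_2$ further pairs $(j,j')$ of terminal indices. For each pair and each $i\in\{0,1\}$, add a negative link from terminal $j$ of $\Gamma_{y,i}$ to terminal $j'$ of $\Gamma_{y,1-i}$.

No terminal is used twice, so all degrees are at most $\Delta$. Only middle nodes have nonzero fields. The block of $y$ consists of its two copies of $\Gamma$, its links, its contacts and its outer nodes. Exchanging $i=0$ and $i=1$ is a swap. We obtain a parity pair $G_0,G_1$ on $O(N)$ nodes.

**Step 3: a gap in the partition functions.** We have $Z_{G_i}=Z_\Gamma^{2N}\,\mathbb E[H_i]$. Here $H_i$ is the weight of everything outside the copies of $\Gamma$, summed over its spins, and the expectation is over the terminals of the $2N$ independent copies. Replacing each terminal law by $Q_M$ changes this expectation by a factor between $4^{-N}$ and $4^N$.

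Given the phases $\rho=(\rho_{y,i})$, the terminals are now independent, so the expectation factors over cells and links. A link contributes a constant times $1-\gamma_1\rho_{y,0}\rho_{y,1}$, where $\gamma_1=\gamma_0\mu^2$. A contact with spin $\sigma$ is coupled to its phase $\rho$ by the matrix $\cosh\beta+\mu\rho\sigma\sinh\beta$, whose determinant $2\mu\sinh2\beta$ is positive. As in Lemma 12, a cell therefore contributes a positive function of six phases,

$$\bar T_b=\bar T^{\rm sym}+(-1)^b\bar\chi\prod_y\frac{\rho_{y,0}-\rho_{y,1}}2,\qquad\bar\chi<0.$$

Neither $\bar T_b$ nor $\gamma_1$ depends on $n_1$ or $n_2$. Let $w_i(\rho)$ be the product of all these contributions in $G_i$. Averaging over the $4^N$ phase vectors gives

$$\frac{Z_{G_0}}{Z_{G_1}}\ge4^{-3N}\,\frac{\max w_0}{\max w_1}.\tag{7}$$

Suppose every pair of phases is opposite, and define an assignment $\alpha$ by $\rho_{y,1}=(-1)^{\alpha(y)}$. By symmetry, $\bar T^{\rm sym}$ takes a single value $\bar s$ on such phases. A cell contributes $\bar s+|\bar\chi|$ if $\alpha$ satisfies its equation, and $\bar s-|\bar\chi|>0$ otherwise. Choose $n_1$ so that

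$$\left(\frac{\bar s+|\bar\chi|}{\bar s-|\bar\chi|}\right)^{n_1}\ge64e.$$

Let $\Lambda$ be the ratio of the largest to the smallest value of $\bar T_0$ and $\bar T_1$. Choose $n_2$ so that

$$\left(\frac{1+\gamma_1}{1-\gamma_1}\right)^{2n_2}\ge\Lambda^{Dn_1}.$$

Flipping one phase of an equal pair then never decreases $w_i$. So both maxima in (7) are attained with all pairs opposite. The homogeneous system is satisfiable, while every assignment violates at least $N$ equations of the true system. Hence (7) gives $Z_{G_0}/Z_{G_1}\ge e^N$.

**Step 4: a gap in a marginal.** Add a field $t\ge0$ to every contact. There are at most $600n_1N$ contacts, and the graphs remain a parity pair. Let $F(t)=\log(Z_{G_0}/Z_{G_1})$, so that $F(0)\ge N$.

By Lemma 12, the configurations with all contacts equal to $+1$ have the same total weight in both graphs. Given all other spins, a contact equals $+1$ with probability at least $(1+e^{4\beta-2t})^{-1}$. Therefore

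$$|F(t)|\le600n_1Ne^{4\beta-2t},$$

and $F(t_0)\le N/2$ for a constant $t_0>0$. By the mean value theorem, $|F'(t)|\ge N/(2t_0)$ for some $t\in[0,t_0]$.

Fix this $t$. The bijection $\pi$ of Lemma 13 preserves the set of contacts, so

$$F'(t)=\sum_{u\text{ contact}}\bigl(\mathbb E_{G_0}\sigma_u-\mathbb E_{G_1}\sigma_{\pi(u)}\bigr).$$

Some summand has modulus at least $\eta=1/(1200n_1t_0)$. Take the corresponding $u$ and $\pi(u)$ as roots. ∎

### D.5 Amplifying the Gap

**Lemma 17.** *Let $\kappa>1$ and $\varepsilon>0$. Suppose $(G_0,v_0)\equiv_{k+1}(G_1,v_1)$ are typed graphs with at most $n$ nodes and degree at most $\Delta$. Suppose the roots have degree 2 and type $\mathsf A$ or $\mathsf B$, and their magnetizations differ by at least $\eta\in(0,1]$.*

*Then there are $\equiv_k$-equivalent rooted typed graphs, of degree at most $\Delta$ and with at most $C\eta^{-C}n$ nodes, whose root magnetizations differ by at least $2m_*-\varepsilon$. Here $C=C(\Psi,\Delta,\varepsilon)$. Every cycle in these graphs lies in a copy of $G_0$ or $G_1$.*

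*Proof.* Let the root magnetizations be $M_0>M_1$. Let $G_i^-$ be $G_i$ with all fields negated, so that its root has magnetization $-M_i$.

Take a tree with all leaves at depth $R$, in which the root has $\Delta$ children and every other internal node has $d$ children. Give it zero fields. To form $H_+$, join each leaf to the roots of a fresh copy of $G_0$ and a fresh copy of $G_1^-$. To form $H_-$, use $G_1$ and $G_0^-$ in the same positions. Alternate the types $\mathsf A,\mathsf B$ on the tree so that every new edge has coupling $\beta$. All new edges are bridges.

Duplicator uses the identity on the tree and plays separately in each pair of corresponding copies. In each pair she keeps one imaginary pebble on the roots, so her bijections map root to root. This uses at most $k+1$ pebbles per copy. Hence the roots of $H_+$ and $H_-$ are $\equiv_k$-equivalent.

Summing out the copies gives each leaf of $H_\pm$ the field $\pm h_0$, where

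$$h_0=\operatorname{artanh}(\theta M_0)-\operatorname{artanh}(\theta M_1)\ge\theta\eta.$$

The effective fields at height $j<R$ are $\pm h_j$, where $h_{j+1}=d\,f(h_j)$. The root magnetizations are $\pm\tanh(\Delta f(h_{R-1}))$.

Since $d\,f'(0)=\kappa>1$, there is $\bar h>0$ such that $d\,f(h)\ge\frac{1+\kappa}{2}h$ on $[0,\bar h]$. So $h_j\ge\bar h$ after $O(1+\log(1/\eta))$ steps. The orbit of $\bar h$ increases to the unique positive fixed point $du_*$, and $f(du_*)=u_*$. By monotonicity, a further number of steps depending only on $\Psi,\Delta,\varepsilon$ gives $\tanh(\Delta f(h_{R-1}))\ge m_*-\varepsilon/2$. The graphs have $O(d^Rn)$ nodes. ∎

## E Proof w.r.t. the Main Results

### E.1 Proof of Theorem 2 and Corollary 3

**Part (b).** Lemma 9 and the midpoint rule of Appendix B give the upper bound. Lemmas 14 and 10 give the lower bound, for every $\kappa$.

**Part (c).** Apply Lemma 14 with $k+1$, then Lemma 17, then Lemma 10. This gives error at least $m_*/2-\varepsilon$ on $e^{O(k)}$ nodes. If $\Psi$ is not attractive, start from Lemma 16 instead. The gap $\eta$ is then constant, so $O(k)$ nodes suffice.

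**Part (a).** The lower bound is trivial when $\kappa\le1$. Otherwise it follows from (c) by letting $\varepsilon\to0$.

For the upper bound, let $k\ge\Delta^{r+2}$. The ball of radius $r+1$ has at most $k$ nodes. It is thus the unique largest member of the $k$-profile in which every node is within distance $r+1$ of the root. Lemma 7 gives $\mathrm{err}_k\le m_r/2$, and $m_r\to m_*$.

The corollary follows from these bounds and the fact that the $n$-profile contains the whole instance. ∎

### E.2 Proof of Theorem 4

For $\kappa>1$, apply Lemma 14 with $k+1$ and girth $g$. Lemma 17 creates no new cycles, so Lemma 10 gives the first inequality. For $\kappa\le1$ that inequality is trivial. The second inequality holds because $k$-WL colors determine 1-WL colors.

When the girth is at least $2r+4$, the induced ball of radius $r+1$ is a tree. It is determined by $r+1$ rounds of 1-WL. Lemma 7 and the midpoint rule give the last inequality. ∎

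### E.3 Proof of Proposition 5

Conditioning on $z_u=a$ replaces $x_u$ by the indicator of $a$. After normalization, a $(k+1)$-GNN can compute the multiset of types of the tuples $(u,v,w_2,\dots,w_k)$. This multiset determines the $k$-profile of $(G,u)$. It also determines the $k$-profile of $v$ in each conditioned instance.

Take two inputs with the same multiset. By Lemma 9, their laws of $z_u$ are within $4e^{-ck}$ in TV. So are their laws of $z_v$ given $z_u=a$, for each $a$ in the common support. Their joint laws are therefore within $8e^{-ck}$, and the midpoint rule halves this. ∎

### E.4 Proof of Proposition 6

A node lies in at most $(e\Delta)^{j-1}$ connected sets of size $j$ (Borgs et al., 2013). Summing over $j\le k$ gives the count of phantom nodes.

Write $P_{G,v}(\psi(\zeta))=\sum_ja_j\zeta^j$. Lemma 8 and Cauchy's estimate give $|a_j|\le2$. Hence $\sum_{j<k}a_je^{-cj}$ is within $2e^{-ck}/(1-e^{-c})$ of $P_{G,v}(1)=p_G(z_v\in S)$.

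Since $\psi(0)=0$, this partial sum is a fixed real linear combination of $P^{(0)}_{G,v}(0),\dots,P^{(k-1)}_{G,v}(0)$. By (6) it has the form $\sum_U\Phi(G[U],v)$, where $U$ ranges over the connected sets of at most $k$ nodes that contain $v$. This is one sum-aggregation over the phantom neighbors of $v$. ∎
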